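\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{palatino}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{main}{Theorem}
\newtheorem{cormain}[main]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[lemma]{}
\numberwithin{equation}{section}

\newcommand{\eps}{\epsilon}
\newcommand{\Von}{V_{\mathrm{on}}}
\newcommand{\Vcl}{V_{\mathrm{cl}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Pl}{\Pi_{\mathrm{lt}}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title[When to clean your room]{When to clean your room: independent requests from an arbitrary, unknown distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the search with cleanup problem of Martin and Shankar, with numbered shelves and independent requests from an arbitrary fixed distribution. We give an explicit quantity $V$ such that the optimal long-run cost per search, suitably normalized, is $V+O(\sqrt{V\log\log V})$ for large $V$, even if all future requests are known. This cost is attained by cleaning periodically, by cleaning at a fixed pile size, and by a rule which does not know the distribution and forgets everything at each cleanup. The error term has the best possible order. We apply this to power laws and to partial cleanups.
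\end{abstract}

\maketitle

\section*{Introduction}

Suppose the $n$ books in your room belong on alphabetized shelves. Finding one there takes about $\log_2 n$ steps, and so does putting it back. If you drop it on your desk instead, you postpone the second cost, and it is at hand should you want it again. But a pile must be searched one book at a time, and it keeps growing.

Martin and Shankar \cite{MS} asked when, over the long run, you should put the whole pile away. When all books are equally popular, they proved in their main model that you should do so before about $4\log_2 n$ books are out, and they conjectured that the best number is about $3\log_2 n$. They pointed out that a power law might be more realistic, and closed with some heuristics for non-uniform distributions. It is for these that the question matters most. With equally popular books you almost never want the same one twice in a short time, and hardly anything can be saved. With a skewed distribution, good timing can change the order of magnitude of the cost.

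Here we treat every distribution, for independent requests and numbered shelves, and we compete against every way of timing the cleanups. The pile now has $2^n$ essentially different states, and you might hope to profit by watching which books are in it, or by knowing which books you will need. We show that when the optimal cost is large, neither helps to first order. It is enough to clean at regular intervals, and the interval is found by minimizing an explicit function of one variable. You do not even need to know your own habits. Up to a safety margin, the following advice is asymptotically optimal for all distributions at once: \emph{predict the cost of your next search from the number of books in the pile that you have used only once, and clean up when the prediction exceeds your average cost since the last cleanup.}

The paper is arranged as follows. Section \ref{setup} formulates the problem, and Section \ref{overview} states the results and relates them to earlier work. In Section \ref{expect} we study the function to be minimized and prove a maximal inequality. Sections \ref{upper} and \ref{lower} give the upper and lower bounds on the optimal cost (Theorem \ref{thm1}). Section \ref{unknown} analyzes the advice above (Theorem \ref{thm2}). In Section \ref{examples} we show that our error term is sharp (Theorem \ref{thm3}), and treat power laws and partial cleanups. Appendix \ref{guide} collects the notation.

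\section{General Setup}\label{setup}

\subsection{The Statement of the Problem}\label{problem}\hfill

Let $\mu=(\mu_1,\dots,\mu_n)$ be a probability distribution on $n$ objects, possibly with some $\mu_i=0$, and let $K\ge1$ be a real number. Objects are requested independently according to $\mu$. There is a pile $\mathcal P$, initially empty. A request for an object outside $\mathcal P$ is a \emph{miss}: it costs $K$, and the object joins $\mathcal P$. A request for an object in $\mathcal P$ is a \emph{hit}, and costs $|\mathcal P|$. After any search we may \emph{clean up}, which empties $\mathcal P$. The cost of reshelving an object is included in $K$. Given the pile, the expected cost of the next search is
\begin{equation}\label{next}
K-\mu(\mathcal P)(K-|\mathcal P|).
\end{equation}

The cleanups divide the requests into \emph{blocks}. Let $\OPT_H$ be the least cost of the first $H$ requests over all divisions into blocks, chosen after seeing the requests. The \emph{clairvoyant cost} is
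\[ \Vcl=\lim_{H\to\infty}E[\OPT_H]/H; \]
the limit exists by subadditivity. A \emph{rule} decides when to clean without seeing future requests. It may know $\mu$, remember the whole past, and randomize. Its \emph{cost} is the upper limit of $1/H$ times the expected cost of the first $H$ searches. The \emph{online cost} $\Von$ is the infimum of the costs of all rules. Clearly $\Vcl\le\Von$.

\medskip\noindent{\bf Problem.} Determine $\Von$ and $\Vcl$, and find simple rules that nearly attain them.

\subsection{Models and Cost Functions}\label{models}\hfill

Put $b(n)=(1+\frac1n)\log_2(n+1)-1$ and $b_f(n)=\log_2(n+1)$. In the two models of \cite{MS} with numbered shelves, taking an object from the shelves and later returning it costs $2b(n)$ comparisons. A search in a pile of size $j$ costs $\frac{j+1}2$ with complete memory (model $\mathcal M_4$), and $b_f(n)+\frac{j+1}2$ with no memory (model $\mathcal M_2$). Both are instances of our problem, with a cost $x$ per search converted as follows:
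\[
\begin{array}{lll}
\mathcal M_4: & K=4b(n)-1, & \frac{1+x}2\text{ comparisons};\\[3pt]
\mathcal M_2: & K=4b(n)-2b_f(n)-1,\quad & b_f(n)+\frac{1+x}2\text{ comparisons}.
\end{array}
\]

Our answer is in terms of the functions
\[ J(t)=\sum_i(1-e^{-\mu_it}),\qquad q=J',\qquad p=1-q,\qquad f=Kq+pJ. \]
Roughly, $t$ searches after a cleanup the pile has size $J(t)$, a miss has probability $q(t)$, and a search costs $f(t)$ on average. Define
\begin{equation}\label{Phi}
\Phi(t)=\frac1t\int_0^tf=\frac1t\Big(KJ(t)-\frac{J(t)^2}2+\int_0^tJ\Big),\qquad V=\inf_{t>0}\Phi(t).
\end{equation}
We will see that $\Phi$ decreases up to a point $T^*\in(0,\infty]$ and increases afterwards, and that
\begin{equation}\label{Vsize}
\tfrac34\le V\le K,\qquad \tfrac12J(K)\le V\le2J(K).
\end{equation}
So $V$ is large exactly when $K$ searches typically involve many different objects.

\subsection{Overview}\label{overview}\hfill

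Put $w(x)=\sqrt{x\log\log(x+16)}$, and note that $w(x)$ increases while $w(x)/x$ decreases. The constants implied by $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute. In particular they do not depend on $n$, $\mu$ or $K$.

\begin{main}\label{thm1}
For every $K\ge1$ and every $\mu$,
\[ V-O(w(V))\le\Vcl\le\Von\le V+O(\sqrt V). \]
If $T^*<\infty$, the upper bound is attained by cleaning every $\lceil T^*\rceil$ searches, and also by cleaning when the pile has $\lceil J(T^*)\rceil+1$ objects. If $T^*=\infty$, it is attained by never cleaning.
\end{main}

These rules depend on $\mu$. Here is one that does not. Suppose that since the last cleanup we have made $\ell$ searches at total cost $C$, that the pile has $m$ objects, and that $m_1$ of them have been requested exactly once. The Good--Turing estimate \cite{Go} of the probability of a miss is $m_1/\ell$, so we forecast that the next search will cost
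\[ \hat f=K\frac{m_1}\ell+m\Big(1-\frac{m_1}\ell\Big). \]
Let $\lambda(t)=\log(3+|\log(t/K)|)$. The \emph{forecast rule} with parameter $\gamma\ge1$ cleans up as soon as
\begin{equation}\label{rule}
\hat f-\frac C\ell\ \ge\ \begin{cases}\gamma\sqrt{\lambda(\ell)Km/\ell}&\text{if }\ell<K,\\ -\sqrt m&\text{if }\ell\ge K.\end{cases}
\end{equation}
The first margin keeps noise from causing an early cleanup, and the second keeps us from waiting indefinitely. No information is carried from one block to the next.

\begin{main}\label{thm2}
There is an absolute constant $\gamma$ such that, for every $K\ge1$ and every $\mu$, the forecast rule has cost at most $V+O(w(V))$, and hence at most $\Vcl+O(w(V))$.
\end{main}

No rule has a guarantee of smaller order against a clairvoyant, even if it knows $\mu$.

\begin{main}\label{thm3}
For every sufficiently large integer $k$ and every $K\ge k$, there is a distribution supported on $k+1$ objects with $V\asymp k$ and $\Von-\Vcl\gtrsim w(V)$.
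\end{main}

Thus in $\mathcal M_2$ and $\mathcal M_4$, for large $n$, the greatest value that foresight can have is of exact order $\sqrt{\log n\,\log\log\log n}$ comparisons per search.

For power laws, the answer changes character at Zipf's exponent $1$.

\begin{cormain}\label{cor4}
In $\mathcal M_4$, let $\mu_i$ be proportional to $i^{-\alpha}$, with $\alpha\ge0$ fixed and $n\to\infty$. If $\alpha\le1$, then $\Vcl\sim\Von\sim K$, which is the cost of cleaning after every search. If $\alpha>1$, put $Z_\alpha=\sum_{i\ge1}i^{-\alpha}$. Then
\[ T^*\sim4\Big(\alpha-\frac1\alpha\Big)\log_2n,\qquad J(T^*)\sim\Gamma\Big(1-\frac1\alpha\Big)\Big(\frac{T^*}{Z_\alpha}\Big)^{1/\alpha}, \]
and $\Vcl$, $\Von$ and the costs of the three rules above are all asymptotic to $\frac{\alpha^2}{\alpha^2-1}J(T^*)$.
\end{cormain}

We can also measure what is lost by always putting everything away, a restriction discussed in \cite[Remark 1.4]{MS}.

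\begin{cormain}\label{cor5}
Let $U$ be the online cost when any part of the pile may be reshelved after any search. Then $\Von\le(1+1/\sqrt2)\,U+O(\sqrt U)$ for every $K\ge1$ and $\mu$. The constant $1+1/\sqrt2$ is best possible, even in $\mathcal M_4$.
\end{cormain}

We know of no earlier published estimate of the optimal cost for general $\mu$, but several ingredients have a history. The growth of the pile is the coupon collector's process with unequal probabilities (see \cite{Ka,FGT,ABSS}). Replacing a cache size by the time at which $J$ reaches it is the approximation of Fagin \cite{Fa} and of Che, Tung and Wang \cite{CTW}, who use it to evaluate a given caching policy. Restarting when the marginal cost meets the average cost is Charnov's marginal value principle \cite{Ch}. Estimates of the chance of a new discovery guide the stopping rule of Rasmussen and Starr \cite{RS} and the search algorithm of Bubeck, Ernst and Garivier \cite{BEG}, and iterated logarithm margins are classical in sequential analysis \cite{Ro}. The main difficulties here are to control all divisions into blocks simultaneously, and to do so uniformly in $\mu$, since $\Phi$ can be almost flat over many time scales.

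\subsection*{Remarks}\hfill

\begin{rem}
Martin and Shankar minimize $F(m)=E[C/\ell]$ for a single block ending at pile size $m$, and introduce a function $\widetilde F(m)$ to approximate it. In fact $\widetilde F(m)=E[C]/E[\ell]$, which by the renewal--reward theorem is the long-run cost. It is this cost that we study. We make no claim about the exact minimizer of either function, or about unnumbered shelves.
\end{rem}

\begin{rem}
For the uniform distribution, \eqref{next} shows that no rule saves more than $K^2/4n$ per search. In $\mathcal M_4$ this is far below our error terms, so our results do not bear on the conjectures of \cite{MS} for that case.
\end{rem}

\section{Expectation costs}\label{expect}

\subsection{Continuous time}\label{conttime}\hfill

Let the requests occur at the points of a Poisson process of rate $1$ on $\mathbb R$. Requests for different objects then form independent Poisson processes of rates $\mu_i$. The clock is only a tool for the proofs; our rules do not see it.

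For an interval $I$, let $\Pi(I)$ be the number of requests in $I$, let $D(I)$ be the number of distinct objects among them, and let $C(I)$ be their cost as a single block. We write $\Pi(t),D(t),C(t)$ when $I=(0,t]$, so $E[D(t)]=J(t)$. A miss at pile size $j$ costs $j+(K-j)$. Hence, summing over the request times $y\in I$,
\begin{equation}\label{block}
C(I)=\sum_yD(I\cap(-\infty,y))+KD(I)-\binom{D(I)}2.
\end{equation}
Let $\tau_i$ be the first positive time at which $i$ is requested, and let $G(t)=\sum_i\mu_i\min(\tau_i,t)$. Then $D-G$ is a martingale. For a stopping time $\sigma$ of finite mean, optional stopping gives $E[\Pi(\sigma)]=E[\sigma]$, $E[D(\sigma)]=E[G(\sigma)]$ and
\begin{equation}\label{cycle}
E[C(\sigma)]=E\Big[\int_0^\sigma D+KD(\sigma)-\binom{D(\sigma)}2\Big].
\end{equation}
The rule which cleans at $\sigma$ and starts afresh has cost $E[C(\sigma)]/E[\sigma]$. Also $0\le\OPT_{H+1}-\OPT_H\le K$, so $\Vcl$ is the limiting expected optimal cost per unit of time.

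We will use four more functions of $t$:
\[ \psi=f-\Phi=t\Phi',\qquad a=\frac{KJ}t,\qquad \nu=J-tq=\int_0^tup'(u)\,du,\qquad \beta=\int_0^tuq(u)\,du. \]
Here $\nu(t)\asymp\sum_i\min(\mu_it,1)^2$ is the expected number of objects requested at least twice in $(0,t]$. The functions $J,\nu,\beta$ increase, while $J/t$, $\nu/t^2$, $\beta/t^2$ decrease. We have $\nu\le J\le t$, and
\begin{equation}\label{psi}
t\psi=\beta-\frac{J^2}2-(K-J)\nu,\qquad 0\le\beta-\frac{J^2}2=\int_0^t(u-J(u))q(u)\,du\le(t-J)J.
\end{equation}
It follows that
\begin{equation}\label{varbounds}
\frac{K\nu}t\le2J+|\psi|,\qquad \frac\beta t\le|\psi|+a\Big(1+\frac JK\Big),\qquad -a\le\psi\le J\ \text{ if }J\le K.
\end{equation}
Since $f$ is at least the concave function $\min(J,K)$, we also have
\begin{equation}\label{Phibounds}
a\le\Phi\le a+J=a(1+t/K),\qquad \Phi\ge\tfrac12\min(J,K).
\end{equation}
These give the second half of \eqref{Vsize}, on treating $t\le K$ and $t\ge K$ separately. The first half holds because $\Phi(0+)=K$, and because $J\ge p$ gives $f\ge1-p+p^2$.

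\subsection{The shape of $\Phi$}\hfill

\begin{lemma}\label{shape}
There is $T^*\in(0,\infty]$ with $\psi<0$ on $(0,T^*)$ and $\psi>0$ on $(T^*,\infty)$. Moreover:
\begin{enumerate}
\item[(a)] $\Phi$ is convex on $(0,T^*)$.
\item[(b)] If $K\le t\le u\le T^*$, then $u|\psi(u)|\le13t|\psi(t)|$ and $\Phi(t)-V\le13|\psi(t)|$.
\item[(c)] If $T^*\le t\le u\le K$, then $\psi(t)/t\le e^3\psi(u)/u$ and $\Phi(u)-V\le e^3\psi(u)$.
\item[(d)] $J(t)\le V$ for $t\le T^*$, and $K/T^*\lesssim\sqrt V$.
\end{enumerate}
\end{lemma}

\begin{proof}
As $q$ is log-convex, $r=-q'/q>0$ is nonincreasing. We have
\[ f'=pq-p'(K-J)=q\kappa,\qquad \kappa=p-r(K-J). \]
The function $\kappa$ is negative at $0$, strictly increasing while $J\le K$, and positive once $J\ge K$. So for some $t_-\in(0,\infty]$ we have $f'<0$ before $t_-$ and $f'>0$ after it, and $|f'|$ decreases on $(0,t_-)$. Since $(t\psi)'=tf'$, the point $T^*\ge t_-$ exists.

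(a) On $(0,t_-)$ the function $f$ is convex, hence so is $\Phi(t)=\int_0^1f(tx)\,dx$. On $[t_-,T^*)$ we have $t^2\Phi''=tf'-2\psi\ge0$.

For the next two parts, note that $tp'\le p$ by concavity. Thus $f'\le0$ gives
\begin{equation}\label{tq}
tq\le K-J\qquad(t\le t_-).
\end{equation}
In each part the second inequality follows from the first by integrating $\Phi'=\psi/t$.

(b) The function $u|\psi(u)|$ decreases on $[t_-,T^*]$, so we may assume $t\le u\le t_-$. On $[K,t_-]$, \eqref{tq} and $J\ge tq$ give $q\le\frac12$, and then $\kappa\le0$ gives $r\ge1/2K$. Hence $|f'(v)|\le|f'(t)|e^{-(v-t)/2K}$ for $v\in[t,u]$, and
\[ u|\psi(u)|\le t|\psi(t)|+(2Kt+4K^2)|f'(t)|\le t|\psi(t)|+6t^2|f'(t)|. \]
Finally $t|\psi(t)|=\int_0^tv|f'(v)|\,dv\ge t^2|f'(t)|/2$.

(c) Here $t_-\le K$. At $t_-$, the convexity of $q$ and \eqref{tq} give $J\le t_-(1+q)/2\le K-J/2$. So $J(t_-)\le2K/3$ and $r(t_-)\le3/K$. Therefore $q$ varies by a factor at most $e^3$ on $[t_-,K]$, and $f'(v)\le e^3f'(v')$ for $t_-\le v\le v'\le K$. With $x=u/t$,
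\[ u\psi(u)\ge\int_{xT^*}^{xt}vf'(v)\,dv=x^2\int_{T^*}^tvf'(xv)\,dv\ge e^{-3}x^2t\psi(t). \]

(d) If $T^*=\infty$, then $V=\lim f=\lim J$. Otherwise let $t=T^*$. Then $Kq+pJ=V<K$, so $J\le V$. By \eqref{psi}, $(K-J)\nu\le(t-J)J$. If all $\mu_it\le1$, then $t-J\le\frac12\sum(\mu_it)^2\lesssim\nu$, so $K\lesssim J\le t$. If some $\mu_it>1$, then $\nu\gtrsim1$ and $t>1$, so $K\lesssim tJ$ and $(K/t)^2\lesssim a\le V$.
\end{proof}

\subsection{A maximal inequality}\hfill

Call a random variable $Z$ a \emph{$v$-fluctuation} if $\|Z\|_s\lesssim\sqrt{sv}+s$ for all $s\ge2$. By Bernstein's inequality \cite[Theorem 2.10]{BLM}, a sum of independent centered variables $X_i$ is a $v$-fluctuation if $\sum_iE|X_i|^k\lesssim k!\,v$ for all integers $k\ge2$. A centered Poisson variable of variance $v$ is also a $v$-fluctuation. By Doob's inequality, so is the largest deviation of a Poisson count from its mean over the subintervals of a window in which $v$ points are expected.

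The next lemma combines symmetrization with Cairoli's device \cite{Ca} of applying Doob's inequality twice.

\begin{lemma}\label{maximal}
Let $\rho_1,\dots,\rho_n$ be independent random finite measures on $\mathbb R^2$, whose total masses $W_i$ satisfy $\sum_iE[W_i^k]\lesssim k!\,v$ for all integers $k\ge2$. Then
\[ Z=\sup_Q\Big|\sum_i\big(\rho_i(Q)-E[\rho_i(Q)]\big)\Big| \]
is a $v$-fluctuation, where $Q$ runs over the quadrants $(-\infty,x]\times(-\infty,y]$.
\end{lemma}

\begin{proof}
Let $\xi_i$ be independent random signs. Symmetrization gives $\|Z\|_s\le2\|\sup_Q|\sum\xi_i\rho_i(Q)|\|_s$. Given the measures, choose independent points $U_i$ with laws $\rho_i/W_i$ (arbitrarily if $W_i=0$). By Jensen's inequality, the last norm does not decrease if we replace the sum by $M(x,y)=\sum\xi_iW_i\mathbf 1\{U_i\in Q\}$. Given all the $W_i$ and $U_i$, the process $\sup_y|M(x,y)|$ is a submartingale in $x$, and $M(\infty,y)$ is a martingale in $y$. Hence $\|Z\|_s\le8\|\sum\xi_iW_i\|_s$, and Bernstein's inequality applies.
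\end{proof}

The same holds for quadrants that face another way or have open sides. Taking measures on a line, it holds for sums of independent increasing processes.

\section{An upper bound}\label{upper}

We prove the upper bounds in Theorem \ref{thm1}. If $T^*=\infty$, the cost of never cleaning is the size of the support of $\mu$, which is $\lim J=V$. So let $T^*<\infty$ and put $J^*=J(T^*)\le V$. By Lemma \ref{shape}(d), it suffices to show that both rules cost at most $V+O(1+K/T^*)$.

\subsection*{Periodic cleaning}
Let $d_u$ be the number of distinct objects among $u$ requests. For $0\le x\le1$ we have $0\le e^{-xu}-(1-x)^u\le\frac12ux^2e^{-x(u-1)}\le x$, so $J(u)\le E[d_u]\le J(u)+1$. Put $L=\lceil T^*\rceil$. By \eqref{block} and Jensen's inequality, the expected cost of $L$ requests is
\[ \sum_{u<L}E[d_u]+KE[d_L]-E\binom{d_L}2\le\int_0^{T^*}J+KJ^*-\frac{(J^*)^2}2+O(K+L)=T^*V+O(K+L). \]
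Now divide by $L$.

\subsection*{Cleaning at a fixed size}
Let $m=\lceil J^*\rceil+1\le V+2$. If the support of $\mu$ has fewer than $m$ objects, the rule never cleans and costs less than $m$. Otherwise let $\sigma$ be the time at which $D$ reaches $m$. We have $\sigma>t$ whenever at most $m-2$ objects other than $i$ are requested by time $t$. Therefore
\[ E[J(\sigma)]=\sum_i\int_0^\infty P(\sigma>t)\mu_ie^{-\mu_it}\,dt\ge\sum_iP(i\text{ is among the first $m-1$ objects})=m-1\ge J^*. \]
As $J$ is concave and strictly increasing, $E[\sigma]\ge T^*$. Next, $\int_0^\sigma(m-D)\ge\int_0^{T^*}(m-D)$, so \eqref{cycle} gives
\[ E[C(\sigma)]-mE[\sigma]\le Km-\binom m2-mT^*+\int_0^{T^*}J\le T^*(V-m)+2K. \]
Hence the cost is at most $\max(m,V+2K/T^*)$. \qed

\section{A lower bound}\label{lower}

We now prove $\Vcl\ge V-O(w(V))$, which completes Theorem \ref{thm1}. We may assume $V$ exceeds a large absolute constant. Put
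\[ s=\log\log(V+16),\qquad \eps=w(V)=\sqrt{sV},\qquad t_0=K\eps/V. \]
Then $2\le s\le\eps\le t_0$, $\eps\le V/8$ and $sK/t_0=\eps$.

A block of duration $t$ typically costs about $t\Phi(t)\ge tV$. The trouble is that a clairvoyant chooses atypical blocks. We first reduce to $O(\log V)$ scales of duration. We then subtract from each block's cost a term which is additive over blocks, and which therefore cannot be exploited. What remains is small enough for Lemma \ref{maximal}.

\subsection{Restricting the blocks}\hfill

Let $L=\lceil KV\rceil$, and let $t_2$ be the largest $t\le4L$ with $J(t)\le4K$. Note $t_2\ge4K$. Call a half-open interval $I$ \emph{admissible} if $t_0\le|I|\le3t_2$. For such $I$, let $I'$ be its final stretch of length $t_0$, and put
\[ C^-(I)=C(I)-D(I)\Pi(I'). \]

\begin{lemma}\label{restrict}
Let $\Theta$ be a multiple of $t_2$, and let $\OPT$ be the optimal cost of the requests in $[0,\Theta)$. There is a random partition of an interval $[x_0,\Theta)$, with $0\le x_0<t_0$, into admissible intervals $I$ such that
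\[ E\sum_IC^-(I)\le(1+1/V)E[\OPT]+O(\Theta). \]
\end{lemma}

\begin{proof}
Start with an optimal division into blocks, viewed as a partition of $[0,\Theta)$. We may assume that no search is made with $|\mathcal P|>K$. Indeed, that search and the rest of its block cost at least $K$ each, so we could make each of them a block of its own. Thus every block has at most $K+1$ distinct objects.

Inserting a cleanup when $|\mathcal P|=j$ adds at most $Kj$ to the cost, since at most $j$ hits become misses and no other search gets more expensive. Working from right to left, cut each block with more than $2L$ requests into pieces with between $L$ and $2L$ requests. A cut at pile size $j$ is followed by a piece whose original cost was at least $Lj$. So the total cost grows by a factor of at most $1+K/L\le1+1/V$.

Call a cell $[it_2,(i+1)t_2)$ \emph{thin} if it has at most $2L$ requests and at most $2K$ distinct objects. Either $t_2=4L$ or $J(t_2)=4K$, so by Chebyshev's inequality a cell is thin with probability at most $1/K$. Insert cleanups at both ends of each thin cell. The expected extra cost per unit time is at most $2(K+1)/t_2\le1$. A cell contained in a block is thin, so now every block has length at most $2t_2$.

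Finally, going from right to left, gather consecutive blocks into groups, closing each group as soon as its length reaches $t_0$. Discard an unfinished group at the left end. Each group $I$ is admissible, and all its internal cleanups lie in $I'$. Removing them creates no misses, and can raise only the costs of hits in $I'$, each to at most $D(I)$. So the blocks of $I$ cost at least $C^-(I)$ in total.
\end{proof}

\subsection{Light and heavy objects}\hfill

Let $t_1$ be the first of $t_0,2t_0,4t_0,\dots$ for which
\[ a(t_1)-a(2t_1)\le4Vt_1/K. \]
Call object $i$ \emph{light} if $\mu_i\le1/t_1$, and \emph{heavy} otherwise. Put
\[ v(t)=\sum_{\text{heavy}}\min(\mu_it,1)+\sum_{\text{light}}(\mu_it)^2,\qquad g(t)=\Phi(t)-V\ge0. \]
The function $v$ will bound the variance left after the subtraction. The next lemma says that it is large only on scales where blocks are expensive anyway.

\begin{lemma}\label{variance}
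For $t\ge t_0$ we have $(K/t)^2v(t)\lesssim V+g(t)K/t_0$.
\end{lemma}

\begin{proof}
Since $a(t)-a(2t)=\frac K{2t}\sum_i(1-e^{-\mu_it})^2$, the choice of $t_1$ gives $(K/t_1)^2v(t_1)\lesssim V$. As $v$ increases and $v/t^2$ is nonincreasing, this settles $t\ge t_1/2$. It also bounds the light part of $(K/t)^2v(t)$, which does not depend on $t$.

Let $t_0\le t<t_1/2$. By the minimality of $t_1$,
\[ a(t)-a(t_1)\ge a(t_1/2)-a(t_1)>2Vt_1/K. \]
By \eqref{Phibounds}, $a(t)\le V+g(t)$ and $a(t_1)\ge V(1-t_1/K)$. Together these give $a(t)-a(t_1)\le2g(t)$. Now write
\[ a(t)-a(t_1)=K\sum_i\mu_i\big(\phi(\mu_it)-\phi(\mu_it_1)\big),\qquad \phi(x)=\frac{1-e^{-x}}x. \]
Every term is nonnegative. For heavy $i$ we have $\phi(\mu_it_1)/\phi(\mu_it)\le(1+e^{-1/2})/2<1$, so its contribution is $\gtrsim(K/t)\min(\mu_it,1)$. Hence the heavy part of $(K/t)^2v(t)$ is $\lesssim g(t)K/t$.
\end{proof}

Let $\delta$ be the total probability of the light objects, and let $\Pl(I)$ be the number of requests for them in $I$. Define the \emph{deficit} of an admissible interval by
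\[ \Delta(I)=V-\frac{C^-(I)-K(\Pl(I)-\delta|I|)}{|I|}, \]
and let $\Delta^*(x)$ be the supremum of $\max(\Delta(I),0)$ over admissible $I\ni x$. For the partition in Lemma \ref{restrict},
\[ \sum_IC^-(I)\ge V(\Theta-t_0)-\int_0^\Theta\Delta^*(x)\,dx+K\big(\Pl([t_0,\Theta))-\delta\Theta\big). \]
Take expectations, divide by $\Theta$ and let $\Theta\to\infty$. By stationarity,
\[ (1+1/V)\Vcl\ge V-E[\Delta^*(0)]-O(1). \]
So the lower bound follows from the next lemma.

\subsection{Bounding the deficit}\hfill

\begin{lemma}
We have $E[\Delta^*(0)]\lesssim\eps$.
\end{lemma}

\begin{proof}
Since $t_2/t_0\lesssim V^2$, we can divide $[t_0,3t_2]$ into $O(\log V)$ closed ranges, each with endpoints in ratio at most $2$. As $(\log V)^{1/s}\le e$, it suffices to bound by $O(\eps)$ the $L^s$ norm of the supremum over each single range.

Fix a range, let $t$ minimize $g$ on it, and abbreviate $g=g(t)$ and $J=J(t)$. Then $J\le12K$, so $J\lesssim V+g$ by \eqref{Phibounds}. The intervals $I\ni0$ in question have $t/2\le|I|\le2t$ and lie in $W=[-2t,2t]$. Put
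\begin{gather*}
Z_1=\sup\big|\Pi(I)-|I|\big|,\qquad Z_2=\sup\big|D(I)-J(|I|)\big|,\\
Z_3=\sup\big|D(I)-\Pl(I)-J(|I|)+\delta|I|\big|.
\end{gather*}
The first supremum is over all intervals in $W$, and the other two are over those whose closure contains $0$. We claim that these are a $t$-fluctuation, a $J$-fluctuation and a $v(t)$-fluctuation, respectively.

For $Z_1$ this is clear. The indicator that $i$ is requested in $[-x,y)$ is the sum of the indicators for $[-x,0)$ and $[0,y)$, minus their product. Three applications of Lemma \ref{maximal} show that the number of distinct objects from any fixed set $S$ deviates from its mean by at most a $\sum_{i\in S}\min(\mu_it,1)$-fluctuation. This handles $Z_2$, and the heavy objects in $Z_3$. For the light objects with $\mu_it>1$, we bound their contributions to $D$ and $\Pl$ separately, using $\mu_it\le(\mu_it)^2$. Any other light object contributes to $\Pl(I)-D(I)$ the number of pairs of consecutive requests for it that lie in $I$. Viewing pairs as points of the plane, this is a count of points in a quadrant. The total number $W_i$ of pairs is distributed as $(\mathrm{Poisson}(4\mu_it)-1)_+$, so $E[W_i^k]\lesssim k!(\mu_it)^2$. Lemma \ref{maximal} now gives the claim.

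Let $Z_2(y)$ be the variable $Z_2$ with the origin moved to $y$, and let $I=[x,x+u)$. In the sum in \eqref{block}, each object is counted once for every request in $I$ after its first one. So that sum is at least
\[ \int_ID([x,y))\,dy-D(I)Z_1\ge\int_0^uJ(y)\,dy-\int_WZ_2(y)\,dy-D(I)Z_1. \]
Also $D(I)\le J(u)+Z_2$, $J(u)\le2J$ and $\Pi(I')\le t_0+Z_1$. Comparing \eqref{block} with \eqref{Phi}, and using $\Phi(u)\ge V+g$, we get
\[ \Delta(I)\le-g+\frac{4Jt_0}t+\mathcal E,\qquad \mathcal E=\frac2t\Big(KZ_3+\int_WZ_2(y)\,dy+t_0Z_2+(2J+Z_2)(2Z_1+Z_2)\Big). \]
Here $4Jt_0/t=4a(t)\eps/V\le4\eps+g/2$. Since $s\le t$ and $J\le t$, we have $\|2Z_1+Z_2\|_{4s}\lesssim\sqrt{st}$ and $\|2J+Z_2\|_{4s}\lesssim J+s$. The inequalities of Minkowski and H\"older, followed by Lemma \ref{variance}, give
\[ \|\mathcal E\|_{2s}\lesssim\frac Kt\sqrt{sv(t)}+\frac{sK}t+\sqrt{sJ}+s\lesssim\sqrt{\eps(\eps+g)}. \]
Finally $\mathcal E\le\frac12(\eps+g)+\mathcal E^2/(\eps+g)$, so $\Delta(I)\le5\eps+\mathcal E^2/(\eps+g)$. The right side does not depend on $I$, and its $L^s$ norm is $O(\eps)$.
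\end{proof}

\section{Unknown distributions}\label{unknown}

In this section we prove Theorem \ref{thm2}. Start the forecast rule at time $0$, and let $\sigma$ be the time of its first cleanup. At time $t$ its counters are $\ell=\Pi(t)$ and $m=D(t)$. Let $N(t)=m-m_1$ and $Y(t)=\ell\hat f-C$. If $\ell_j$ is the index of the search that brought the $j$-th object to the pile, then \eqref{block} gives
\begin{equation}\label{Y}
Y=\sum_{j=1}^m(\ell_j-j)-(K-m)N.
\end{equation}
This is an empirical version of the formula \eqref{psi} for $t\psi$. It has three consequences.
\begin{enumerate}
\item[(R1)] If $m\ge K$, then $Y\ge0$ and the rule cleans. So $m\le K+1$ up to time $\sigma$.
\item[(R2)] As $Y\ge-Km$, the rule cleans if $\ell\ge K\sqrt m$. So $\ell\le2K\sqrt m$ up to time $\sigma$.
\item[(R3)] If $\ell<K$, then $Y\le m\ell$, so a cleanup requires $m\ell\ge\lambda(\ell)K$. In particular $\Pi(\sigma)\ge\sqrt K$ always.
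\end{enumerate}
By (R1) no search costs more than $K$, so we may assume $K$ exceeds a large absolute constant.

\subsection{The accuracy of the forecast}\hfill

Let $B(t)=\sum_i\tau_i\mathbf 1\{\tau_i\le t\}$. The processes $\Pi,D,G,N,B$ have means $t,J,J,\nu,\beta$. For each such process $X$, put $X^\sharp(t)=\sup_{u\le t}|X(u)-E[X(u)]|$.

\begin{lemma}\label{zeta}
There is a random variable $\zeta\ge2$, each of whose moments is bounded uniformly in $\mu$ and $K$, such that for all $t\ge1$,
\begin{gather*}
\Pi\le\zeta t,\qquad t\le\zeta\max(\Pi,1),\qquad D\le\zeta J,\qquad J\le\zeta\max(D,1),\\
\Pi^\sharp\le\zeta(\sqrt{\lambda t}+\lambda),\qquad D^\sharp\le\zeta(\sqrt{\lambda J}+\lambda),\\
N^\sharp+G^\sharp\le\zeta(\sqrt{\lambda\nu}+\lambda),\qquad B^\sharp/t\le\zeta(\sqrt{\lambda\beta/t}+\lambda).
\end{gather*}
\end{lemma}

\begin{proof}
We show that the least such $\zeta$ has an exponential tail. Note that $J(t)>\frac12$ for $t\ge1$. For $k\ge0$, let $u_k=\sup\{t:J(t)\le2^k\}\le\infty$. Chernoff's bounds give $P(D(u_k)\ge z2^k)\le(e/z)^{z2^k}$ for $z\ge e$, and $P(D(u_k)\le2^{k-1})\le\exp(-2^k/8)$ if $u_k<\infty$. If $D(t)>2zJ(t)$ for some $t\ge1$, an event of the first kind occurs. If $J(t)>z\max(D(t),1)$ with $z\ge4$, an event of the second kind occurs with $2^{k+1}>z$. Summing over $k$ handles the first line for $D$, and $\Pi$ is treated in the same way.

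For fixed $t$, the variables $\Pi^\sharp,D^\sharp,N^\sharp,G^\sharp,B^\sharp/t$ are $v$-fluctuations with $v=t,J,\nu,\nu,\beta/t$, respectively. For $D$, $N$ and $B/t$ this is immediate from Lemma \ref{maximal}, since each $W_i\le1$. For $G$, apply that lemma to the processes $\mu_i\min(\tau_i,u)$ with $\mu_it>1$, which are bounded by standard exponential variables. Then apply it to the processes $\mu_iu-\mu_i\min(\tau_i,u)$ with $\mu_it\le1$, which are bounded by $\mu_it$.

By Markov's inequality with exponent $z\lambda$, a $v$-fluctuation exceeds a constant times $z(\sqrt{\lambda v}+\lambda)$ with probability at most $e^{-z\lambda}$, for $z\ge2$. At the times $t=2^kK$, $k\in\mathbb Z$, these probabilities sum to $\sum_k(3+|k|\log2)^{-z}\lesssim3^{-z}$. Other times follow, because doubling $t$ changes each of $\lambda,J,\nu,\beta$ by a bounded factor.
\end{proof}

Write $X\preceq X'$ if $X\le\zeta^AX'$ for some absolute constant $A$. If $t\ge1$ and $\ell\ge1$, then the pairs $(\ell,t)$, $(m,J(t))$ and $(\lambda(\ell),\lambda(t))$ are each comparable in both directions in this sense. Put
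\[ \eta(t)=\sqrt{\lambda a}+\lambda(1+K/t). \]

\begin{lemma}\label{noise}
Let $1\le t\le\sigma$ and $\ell=\Pi(t)\ge1$. Then, with constants independent of $\gamma$:
\begin{enumerate}
\item[(a)] $|Y/t-\psi|-\frac12|\psi|\preceq\eta$.
\item[(b)] If $\ell\ge K$, then $\eta\preceq\sqrt J\,(K/t)^{1/4}\preceq\sqrt J$.
\item[(c)] If $\ell<K$ and $t=\sigma$, then $\eta\preceq\sqrt{\lambda a}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By (R1), $J\preceq K$. We have $|\sum_j\ell_j-B|\le D\Pi^\sharp$. Subtracting \eqref{psi} from \eqref{Y} gives
\[ |Y-t\psi|\preceq B^\sharp+KN^\sharp+J(\Pi^\sharp+D^\sharp+1). \]
Divide by $t$ and apply Lemma \ref{zeta}. By \eqref{varbounds},
\[ \beta/t\preceq a+|\psi|,\qquad (K/t)^2\nu\le2a+|\psi|K/t, \]
and also $J^2/t\preceq a$. So $|Y/t-\psi|\preceq\eta+\sqrt{\eta|\psi|}$, and (a) follows from the inequality of arithmetic and geometric means.

(b) Here $K\preceq t$, so $\lambda\preceq(t/K)^{1/4}$. Now use $a=JK/t$, and $t/K\preceq\sqrt J$ from (R2).

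(c) Here $t\preceq K$. By (R3), $\lambda K\preceq Jt$, which gives $\lambda K/t\preceq\sqrt{\lambda a}$.
\end{proof}

\subsection{The time of the cleanup}\hfill

We compare $\sigma$ with a deterministic time. Let $T$ be the least $t>0$ such that
\[ t\le K\text{ and }\psi(t)\ge\sqrt{\lambda(t)V},\qquad\text{or}\qquad t\ge K\text{ and }\psi(t)\ge-\sqrt V. \]
It is finite by Lemma \ref{shape}. For the rest of this section put $\eps=\sqrt{\lambda(T)V}$. By continuity, $-\sqrt V\le\psi(T)\le\eps$.

If $T<K$, then $T>T^*$, and \eqref{varbounds} gives $\eps=\psi(T)\le J(T)=a(T)T/K\le VT/K$. If $T>K$, then $T<T^*$, and \eqref{varbounds} with Lemma \ref{shape}(d) gives $\sqrt V=-\psi(T)\le a(T)\le KV/T$. In all cases it follows that
\begin{equation}\label{T1}
T\ge\sqrt K,\qquad \eps\lesssim w(V),\qquad K/T\lesssim V/\eps.
\end{equation}
Lemma \ref{shape}(b)--(d) and \eqref{Vsize} then give
\begin{equation}\label{T2}
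\Phi(T)-V\lesssim\eps,\qquad a(T)+J(T)\lesssim V,\qquad \eta(T)\lesssim\eps.
\end{equation}

\begin{lemma}\label{notearly}
If $\gamma$ is a large enough absolute constant, then $E[\sigma]\gtrsim T$.
\end{lemma}

\begin{proof}
Choose an absolute constant $z$ with $P(\zeta\le z)\ge\frac12$, and assume $K>z^2$. We show that $\sigma\gtrsim T$ on this event. On it, $\preceq$ implies $\lesssim$, and $\sigma>1$ by (R3). Functions without an argument are evaluated at $\sigma$.

Suppose $\ell<K$. Then \eqref{rule} gives $Y/\sigma\gtrsim\gamma\sqrt{\lambda a}$. Also $\sigma\lesssim K$, so $a\gtrsim V$ by \eqref{Phibounds}. For large $\gamma$, parts (a) and (c) of Lemma \ref{noise} force $\psi\ge\sqrt{\lambda V}$. Hence $\sigma\ge T$.

Suppose $\ell\ge K$. Then $\sigma\gtrsim K$, so we may assume $T>\max(K,\sigma)$. Lemma \ref{shape}(b) gives $-\psi(t)\ge\sqrt V\,T/13t$ on $[K,T]$, and Lemma \ref{shape}(a) gives $-\psi(t)\ge(t/K)|\psi(K)|$ for $t<K$. Thus $-\psi\gtrsim\sqrt V\,T/\sigma$. On the other hand $Y\ge-\ell\sqrt m$, so Lemma \ref{noise}(a),(b) give $-\psi\lesssim\sqrt J\le\sqrt V$. Hence $\sigma\gtrsim T$.
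\end{proof}

From now on $\gamma$ is fixed, and counts as an absolute constant.

\begin{lemma}\label{loss}
If $\zeta<\sqrt K$, then $\sigma\preceq T$ and $\sigma(\Phi(\sigma)-V)\preceq Tw(V)$.
\end{lemma}

\begin{proof}
By (R3) and \eqref{T1}, the hypothesis gives $\sigma>1$ and $\Pi(T)\ge1$.

\emph{Case 1: $\sigma>T$.} For $T\le t<\sigma$ the rule has not yet cleaned, so $Y<\gamma\sqrt{\lambda(\ell)Km\ell}$. By Lemma \ref{noise}(a),
\begin{equation}\label{late}
\psi(t)\preceq\eta(t)\qquad(T\le t<\sigma).
\end{equation}
If moreover $t\ge\zeta K$, then $\ell\ge K$ and $Y<-\ell\sqrt m$. Lemma \ref{noise}(a),(b) then give
\[ \sqrt J\preceq\max(-\psi,0)+\sqrt J\,(K/t)^{1/4}. \]
If $\psi(t)<0$, then $K\le T\le t<T^*$, so $-\psi(t)\le13\sqrt V\,T/t$ by Lemma \ref{shape}(b). Also $V\le2J(t)$ by \eqref{Vsize}. So $1\preceq T/t+(K/t)^{1/4}$, which proves $\sigma\preceq\max(T,K)$.

Suppose $T<K$ and $T\le t<\min(\sigma,K)$. Then $\eta(t)\le\eta(T)\lesssim\eps$, while $\psi(t)\gtrsim\eps t/T$ by Lemma \ref{shape}(c). So \eqref{late} gives $\min(\sigma,K)\preceq T$. Combining the two bounds, $\sigma\preceq T$ in all cases.

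It follows that $\eta(t)\preceq\eps$ on $[T,\sigma]$. Integrating $\Phi'=\psi/t$, and using \eqref{late} and \eqref{T2}, we get $\Phi(\sigma)-V\preceq\eps$.

\emph{Case 2: $\sigma\le T$.} Let $T'=\min(T,T^*)$. If $\sigma\ge T'$, then $\Phi(\sigma)\le\Phi(T)$ and we are done. So let $\sigma<T'$, where $\psi(\sigma)<0$. Since $Y\ge-\ell\sqrt m$ at $\sigma$, Lemma \ref{noise}(a) gives $|\psi|\preceq\sqrt J+\eta$ there. If $\ell\ge K$, then $\eta\preceq\sqrt J$. If $\ell<K$, then $1/\zeta\le K/\sigma\le2a$, so $\eta\preceq\sqrt{\lambda a}\preceq w(a)$. Since $a\le\Phi$ and $J\le V\le\Phi$, either way
\[ |\psi(\sigma)|\preceq w(\Phi(\sigma)). \]
Choose $t\in(\sigma,T')$ with $2\Phi(t)=\Phi(\sigma)+\Phi(T')$. By convexity, $\Phi(\sigma)-\Phi(t)\le t|\psi(\sigma)|/\sigma$. As $w(x)/x$ decreases and $t\Phi(t)$ increases,
\[ \sigma(\Phi(\sigma)-\Phi(T'))\preceq t\,w(2\Phi(t))\le2t\Phi(t)\frac{w(V)}V\le2T\Phi(T)\frac{w(V)}V\lesssim Tw(V). \]
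Finally $\Phi(T')-V\lesssim w(V)$ by \eqref{T1} and \eqref{T2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
By \eqref{cycle}, $C(\sigma)$ has the same mean as
\[ X=\int_0^\sigma D+KG(\sigma)-\binom{D(\sigma)}2. \]
We claim that $X-V\sigma\preceq Tw(V)$. If $\zeta\ge\sqrt K$, then (R1), (R2) and Lemma \ref{zeta} bound $\sigma$ and $X\le(2K+1)\sigma$ by a power of $\zeta$, so this is trivial.

Otherwise $t=\max(\sigma,T)\preceq T$ by Lemma \ref{loss}. Comparing $X$ with \eqref{Phi}, and using $J(t)\le t$, we find
\[ X-\sigma\Phi(\sigma)\preceq t(D^\sharp(t)+1)+KG^\sharp(t)\preceq T(\sqrt{\lambda J}+\lambda)+K(\sqrt{\lambda\nu}+\lambda), \]
where $\lambda,J,\nu$ are evaluated at $T$. By \eqref{varbounds}, \eqref{T1} and \eqref{T2},
\[ (K/T)^2\nu\le2a(T)+\eps K/T\lesssim V, \]
and so $X-\sigma\Phi(\sigma)\preceq T\eps$. Lemma \ref{loss} now proves the claim.

Taking expectations gives $E[C(\sigma)]\le VE[\sigma]+O(Tw(V))$. Divide by $E[\sigma]$ and use Lemma \ref{notearly}.
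\end{proof}

\section{Some particular distributions}\label{examples}

\subsection{A distribution for which foresight helps}\hfill

We choose $\mu$ so that blocks of many different lengths have nearly the same expected cost per search. A clairvoyant can then look through these scales for one that happens to be favorable. The same idea produces the iterated logarithm in Taylor's theorem on the variation of Brownian paths \cite{Ta}.

\begin{proof}[Proof of Theorem \ref{thm3}]
Let $\theta=1/(K+k-1)$, so $\frac12\le K\theta\le1$. Take $k$ light objects of probability $\theta$, and one favorite of probability $(K-1)\theta$. If $|\mathcal P|=j+1\le K$ with $j\ge0$, then
\[ \mu(\mathcal P)(K-|\mathcal P|)\le\theta(K-1+j)(K-1-j)\le\theta(K-1)^2. \]
For other piles the left side is at most $0$. So by \eqref{next},
\[ \Von\ge f_0:=K-\theta(K-1)^2=1+k(K-1)\theta\asymp k. \]
We will show that $f_0-\Vcl\gtrsim w(k)$. Theorem \ref{thm1} then gives $V\asymp k$, and the result follows.

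Consider an interval $I$ of length $t$, where $k^{-0.45}\le\theta t\le k^{-0.4}$, and put $d=\sqrt k\,\theta t$. Let $\Pl$ and $\Pi_0$ count the requests in $I$ for light objects and for the favorite. Let $R(I)$ be the number of light requests minus the number of distinct light objects. Let $Q$ be the number of pairs in $I$ consisting of a light request and a later request for the favorite. Counting misses, light hits and other hits in turn,
\[ C(I)\le K(1+\Pl-R)+R(1+\Pl)+\Pi_0+Q. \]
We have $E[Q]=\frac12(K-1)d^2$ and $E[R]\ge\frac12d^2-\frac16k(\theta t)^3$, so $E[Q]-KE[R]\le tk^{0.2}$. Moreover $K\le tk^{0.45}$, $\|R\|_2\|1+\Pl\|_2\lesssim tk^{0.2}$, and $\mathrm{Var}(Q)\lesssim k\theta t^3\le t^2k^{0.6}$. Writing $\overline R=R-E[R]$, we obtain
\begin{equation}\label{flat}
C(I)\le(K\Pl+\Pi_0)-K\overline R(I)+\mathcal E(I),\qquad \mathcal E\ge0,\quad E[\mathcal E(I)]\lesssim tk^{0.45}.
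\end{equation}
The first term is additive over blocks, with mean $f_0t$. Also $\mathrm{Var}(R)\asymp d^2$.

Let $S=\lfloor\sqrt{\log k}\rfloor$ and $h=\lceil\log k\rceil$. Divide time into cells of length $k^{-0.4}/\theta$, divide each of these into $h$ equal cells, and continue until there are $S$ levels. For large $k$, all the lengths are in the range above. Call a cell \emph{lucky} if $\overline R\ge zd$, where $z=c\sqrt{\log S}$ and $c$ is a small absolute constant.

We claim that each point lies in a lucky cell with probability $1-o(1)$, uniformly as $k\to\infty$. Let $I_1\supset\dots\supset I_S$ be the cells containing it, and let $d_1,\dots,d_S$ be their values of $d$. The variables $R_j=R(I_j\setminus I_{j+1})$, $j<S$, are independent. Each is a sum of $k$ independent, identically distributed terms, with total variance $\asymp d_j^2$ and total third absolute central moment $O(d_j^2)$. By the Berry--Esseen theorem, for small $c$ and large $k$,
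\[ P\big(\overline R_j\ge(z+1)d_j\big)\ge e^{-O(z^2)}-O(k^{-0.05})\ge S^{-1/2}. \]
So with probability $1-o(1)$ one of these events occurs. Next, each light object contributes to $R(I_j)-R_j$ a nonnegative amount, which is at most the number of pairs of its requests in $I_j$ with a member in $I_{j+1}$. Hence this difference has variance $O(d_j^2/h)$. By Chebyshev's inequality, $\overline R(I_j)\ge\overline R_j-d_j$ for all $j<S$, except with probability $O(S/h)=o(1)$. This proves the claim.

Take as blocks the maximal lucky cells, together with the smallest cells that lie in no lucky cell. We sum \eqref{flat} and take expectations per unit time. The term $-K\overline R$ contributes at most $-(1-o(1))z\sqrt k/2$ on the lucky blocks. On the other blocks it contributes $O(\sqrt k)$, as we see by summing $K|\overline R|$ over all smallest cells. Summing $\mathcal E$ over all cells of all levels gives $O(Sk^{0.45})$. Thus
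\[ \Vcl\le f_0-(1-o(1))z\sqrt k/2+O(\sqrt k), \]
and $z\asymp\sqrt{\log\log k}$.
\end{proof}

\subsection{Power laws}\hfill

\begin{proof}[Proof of Corollary \ref{cor4}]
Here $K\sim4\log_2n$. Suppose $\alpha\le1$. The $\lceil K^2\rceil$ most popular objects have total probability $o(1)$, and every other object has probability at most $K^{-2}$. So $p(2K)=o(1)$. Hence $f\ge K(1-o(1))$ on $[0,2K]$. For $t\ge2K$ and large $n$ we have $J\ge K$, so $f\ge K$. Thus $V\sim K$.

Suppose $\alpha>1$. Comparing the sum defining $J$ with an integral, as in \cite{Ka}, gives $J(xK)\sim\Gamma(1-1/\alpha)(xK/Z_\alpha)^{1/\alpha}$, locally uniformly in $x>0$. By \eqref{Phi},
\[ \frac{\Phi(xK)}{J(K)}\to x^{1/\alpha}\Big(\frac1x+\frac\alpha{\alpha+1}\Big). \]
The limit has its unique minimum at $x=\alpha-1/\alpha$, where the bracket equals $\alpha^2/(\alpha^2-1)$. Since $\Phi$ is unimodal, $T^*\sim(\alpha-1/\alpha)K$ and $V\sim\frac{\alpha^2}{\alpha^2-1}J(T^*)$.

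In both cases $V\to\infty$, and Theorems \ref{thm1} and \ref{thm2} finish the proof.
\end{proof}

\subsection{Partial cleanups}\hfill

\begin{proof}[Proof of Corollary \ref{cor5}]
The cost $U$ is the minimum of \eqref{next} over all $\mathcal P$, since we can leave a minimizing set out permanently and reshelve everything else at once. If this set has size $k$ and probability $1-\delta$, then
\[ U=K\delta+k(1-\delta),\qquad J(t)\le k+\delta t. \]
By Theorem \ref{thm1}, it suffices to show $V\le(1+1/\sqrt2)U$. If $U\ge(2-\sqrt2)K$, this follows from $V\le K$. If $\delta=0$, then $V\le k=U$.

Otherwise $y=1-k/K$ lies in $(0,1)$ and satisfies $y(1-\delta)>\sqrt2-1>y-y^3$, so $\delta<y^2$. Define $t$ by $\delta(1-\delta)t^2=k(2K-k)=K^2(1-y^2)$. Then $\delta t\le Ky$, that is, $k+\delta t\le K$. As $Kx-x^2/2$ increases for $x\le K$, \eqref{Phi} gives
\[ \Phi(t)\le U+\frac{k(2K-k)}{2t}+\frac{\delta(1-\delta)t}2\le U+\sqrt{2\cdot K\delta\cdot k(1-\delta)}\le U+\frac U{\sqrt2}. \]

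For sharpness, work in $\mathcal M_4$ with $n\to\infty$. Let $k=\lfloor\sqrt K\rfloor$ objects share probability $1-k/K$ equally, and let the others share the rest equally. Then $U\le2k$. Also $J(xK)/k\to1+x$ for $x>0$, so $\Phi(xK)/k\to2+1/x+x/2$, locally uniformly. By unimodality $V\sim(2+\sqrt2)k$, and $\Von\sim V$ by Theorem \ref{thm1}.
\end{proof}

\appendix
\section{Notation guide}\label{guide}

\subsubsection*{Section \ref{setup}}\hfill

\begin{tabular}{ll}
$K$ & the cost of a miss, including later reshelving\\
$\Von$, $\Vcl$ & the optimal long-run costs without and with foresight\\
$J$, $q$, $p$ & the mean pile size, miss probability and hit probability\\
$f$, $\Phi$ & the approximate marginal and average costs\\
$V$, $T^*$ & the infimum of $\Phi$ and its location\\
$w(x)$, $\lambda(t)$ & $\sqrt{x\log\log(x+16)}$ and $\log(3+|\log(t/K)|)$
\end{tabular}

\subsubsection*{Section \ref{expect}}\hfill

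\begin{tabular}{ll}
$\Pi$, $D$, $C$ & the number of requests, number of objects and cost of a block\\
$\tau_i$, $G$ & the time of the first request for $i$, and the compensator of $D$\\
$\psi$, $a$, $\nu$, $\beta$ & $t\Phi'$, $KJ/t$, $J-tq$ and $\int_0^tuq(u)\,du$
\end{tabular}

\subsubsection*{Sections \ref{lower} and \ref{unknown}}\hfill

\begin{tabular}{ll}
$t_0$, $3t_2$ & the least and greatest admissible lengths\\
$1/t_1$ & the probability separating light from heavy objects\\
$\sigma$, $T$ & the time the forecast rule cleans, and its deterministic proxy\\
$N$, $B$, $Y$ & empirical versions of $\nu$, $\beta$ and $t\psi$\\
$\preceq$ & inequality up to a fixed power of the random variable $\zeta$
\end{tabular}

\end{document}
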